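\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
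\DeclareMathOperator{\Capp}{Cap}
\DeclareMathOperator{\dist}{dist}

\title{Worst-Case Rates of the Regularized Optimal Transport:\\ Suboptimality without Finite Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the transport cost $(c,\ga_\ep)$ of the entropic optimal plan can be from the optimal cost when no regularity is asked of the marginals. Malamut and Sylvestre proved that this suboptimality is of order $\ep$ for marginals of finite entropy. We show that, for the quadratic cost on $\R^d$, its supremum over all marginals with second moment at most one is
\[
\frac{d-1}{4}\,\ep\ln(1/\ep)+O\big(\ep\ln\ln(1/\ep)\big).
\]
When $d\ge2$, a generic pair of marginals on the ball reaches this rate along a sequence of values of $\ep$, and no integrability condition on the densities of lower order than $L\ln L$ restores the linear rate. The worst-case lower bound holds for every infinitesimally twisted cost. On the real line, in contrast, the suboptimality is at most $\ep$ for all marginals and all submodular costs, and the constant $1$ is optimal. The upper bound in dimension $d$ is obtained by counting paths in a discretization of the contact set. The lower bound comes from an abrupt transition between two transport plans.
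\end{abstract}

\tableofcontents

\section*{Nomenclature}
\begin{tabular}{ll}
$B$, $|A|$ & Closed unit ball of $\R^d$, Lebesgue measure of a set $A$\\
$\Pc(A)$, $m_2(\mu)$ & Probability measures on $A$, second moment of $\mu$\\
$\Pi(\mu_0,\mu_1)$, $(c,\ga)$ & Couplings of $\mu_0$ and $\mu_1$, transport cost $\int c\,d\ga$\\
$H(\cdot\mid\cdot)$, $\HH(Z)$ & Relative entropy, Shannon entropy of a discrete variable $Z$\\
$\Ic(\ga)$, $\Ic(X;Y)$ & Mutual information $H(\ga\mid\mu_0\otimes\mu_1)$ of $(X,Y)\sim\ga\in\Pi(\mu_0,\mu_1)$\\
$OT_\ep$, $\ga_\ep$ & Value and minimizer of \eqref{eq:EOT}\\
$\Sc_\ep$ & Suboptimality $(c,\ga_\ep)-OT_0$\\
$F_\ep$ & Normalized value $(OT_\ep-OT_0)/\ep$\\
$E$ & A duality gap\\
$h_K$ & Support function of $K$, $h_K(y)=\max_{x\in K}x\cdot y$\\
$C$ & A constant depending only on $d$, unless stated otherwise
\end{tabular}

\section{Introduction}

Given two probability measures $\mu_0,\mu_1$ on $\R^d$, a cost $c$ and a parameter $\ep\ge0$, we consider the entropic optimal transport problem
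\begin{equation}\label{eq:EOT}
OT_\ep:=\min_{\ga\in\Pi(\mu_0,\mu_1)}\ (c,\ga)+\ep H(\ga\mid\mu_0\otimes\mu_1).\tag{$\ep$EOT}
\end{equation}
For $\ep>0$ its minimizer $\ga_\ep$ is the plan computed by Sinkhorn's algorithm, and since \cite{Cuturi} it has been widely used in place of an optimal plan. The price of this substitution is the \emph{suboptimality}
\begin{equation}
\Sc_\ep=\Sc_\ep(\mu_0,\mu_1):=(c,\ga_\ep)-OT_0 .
\end{equation}

Much is known about the value $OT_\ep$. Under regularity assumptions it has an expansion in $\ep$ \cite{EMR,Pal,CT,Chizat}; see \cite{CGN,NPPT,NZ} for recent progress. Bounds of order $\ep\ln(1/\ep)$ hold in much greater generality \cite{Genevay,CPT}. For the quadratic cost one has
\begin{equation}\label{eq:old}
\Sc_\ep\le OT_\ep-OT_0\le\frac d2\,\ep\ln(1/\ep)+O(\ep)
\end{equation}
for arbitrary marginals with a moment of order larger than two \cite[Corollary 3.14]{ENquant}, and second moments suffice by \cite[Proposition 4.1]{PPT}. The constant $d/2$ is optimal for the value.

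The suboptimality is usually far smaller than \eqref{eq:old} indicates. It is exponentially small for discrete marginals \cite{CSM,Weed} and of order $\ep^2$ in regular semi-discrete problems \cite{ANS}. Malamut and Sylvestre \cite{MS} separated the cost from the entropy in the continuous case. They proved that $\Sc_\ep=\Theta(\ep)$ if both marginals have finite differential entropy and a moment of order larger than two. They also proved that $\Sc_\ep\sim d\ep/2$ for compactly supported marginals of finite Fisher information. In each of these regimes $\Sc_\ep=O(\ep)$, and any logarithm in the value is carried by the entropy term.

One may therefore suspect that $\Sc_\ep=O(\ep)$ always holds. On the other hand, the authors of \cite{MS} regard the finiteness of the entropies as essential to their results, and to our knowledge nothing better than \eqref{eq:old} was available for general marginals. The purpose of this article is to settle this point. We find that the linear bound is universal only on the line, and that the true worst case has a constant which is less than half of the one in \eqref{eq:old}.

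\subsection{Main results}

The first result gives the worst-case suboptimality for the quadratic cost. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}.

\begin{theorem*}[Theorem \ref{thm:upper}, Theorem \ref{thm:lower}]
Let $c(x,y)=\frac12\|x-y\|^2$ on $\R^d$. As $\ep\to0$,
\begin{equation}
\sup_{m_2(\mu_0),\,m_2(\mu_1)\le1}\Sc_\ep(\mu_0,\mu_1)=\frac{d-1}{4}\,\ep\ln(1/\ep)+O\big(\ep\ln\ln(1/\ep)\big).
\end{equation}
The same holds if the supremum is restricted to $\mu_0,\mu_1\in\Pc(B)$.
\end{theorem*}

In this supremum the marginals may depend on $\ep$. The second result shows that fixed marginals can be just as bad. It also shows that the entropy assumption of \cite{MS} is the exact integrability threshold for the linear rate.

\begin{theorem*}[Theorem \ref{thm:generic}, Theorem \ref{thm:LlogL}]
Let the cost be quadratic and $d\ge2$. For all $(\mu_0,\mu_1)$ in a dense $G_\de$ subset of $\Pc(B)^2$,
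\begin{equation}
\limsup_{\ep\to0}\frac{\Sc_\ep}{\ep\ln(1/\ep)}=\frac{d-1}{4}.
\end{equation}
Moreover, for every nondecreasing $\omega\ge0$ with $\omega(t)=o(\ln t)$ at infinity, there are probability densities $\mu_0,\mu_1$ on $B$ such that $\int\mu_i\,\omega(\mu_i)<\infty$ and $\limsup_{\ep\to0}\Sc_\ep/\ep=\infty$.
\end{theorem*}

The last result concerns other costs. It implies that, for an infinitesimally twisted cost on a ball, a linear bound valid for all marginals exists if and only if $d=1$. Its two parts are proved in Sections \ref{sec:line} and \ref{sec:twisted}, and its assumptions are listed below.

\begin{theorem*}[Theorem \ref{thm:line}, Theorem \ref{thm:twisted}]
If $d=1$ and the cost is submodular as in \textbf{(H1)}, then
\begin{equation}
\Sc_\ep\le\ep\qquad\text{for all }\ep>0,
\end{equation}
and the constant $1$ is optimal in this class of costs. If $d\ge2$ and the cost is infinitesimally twisted as in \textbf{(H3)}, then the supremum of $\Sc_\ep$ over the marginals is $\Theta(\ep\ln(1/\ep))$, with a constant at least $\frac{d-1}4$.
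\end{theorem*}

\subsection{Definitions and assumptions}

We work under one of the following hypotheses. None of them asks the marginals to have a density.
\begin{itemize}
\item \textbf{(H1)} $d=1$, and $c$ is continuous and \emph{submodular}: $c(x,y)+c(x',y')\le c(x,y')+c(x',y)$ whenever $x\le x'$ and $y\le y'$. Moreover $0\le c(x,y)\le c_0(x)+c_1(y)$ for some real-valued $c_i\in L^1(\mu_i)$.
\item \textbf{(H2)} $c(x,y)=\frac12\|x-y\|^2$ and $m_2(\mu_i)<\infty$.
\item \textbf{(H3)} $c\in\Cc^2(\Omega^2)$ for an open set $\Omega\subset\R^d$, and $c$ is \emph{infinitesimally twisted}: $\nabla^2_{xy}c$ is everywhere invertible. The marginals are supported in a given compact set $\Xc\subset\Omega$ with nonempty interior.
\end{itemize}
In each case, for $\ep>0$, the plan $\ga_\ep$ is unique and has density $\exp((\varphi_\ep\oplus\psi_\ep-c)/\ep)$ with respect to $\mu_0\otimes\mu_1$, for some real-valued $\varphi_\ep\in L^1(\mu_0)$ and $\psi_\ep\in L^1(\mu_1)$ \cite[Theorem 4.2]{Nutz}. We write $\ga_0$ for any optimal plan.

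By a \emph{duality gap} we mean a function $E=c-\varphi\oplus\psi$, with $\varphi\in L^1(\mu_0)$ and $\psi\in L^1(\mu_1)$, which is nonnegative on the product of the supports and vanishes almost everywhere for some coupling. This coupling is then optimal, and
\begin{equation}\label{eq:gap}
(c,\ga)-OT_0=\int E\,d\ga\qquad\text{for all }\ga\in\Pi(\mu_0,\mu_1).
\end{equation}
Under \textbf{(H2)} there is a duality gap $E(x,y)=f(x)+f^*(y)-x\cdot y$ with $f$ proper, convex and lower semicontinuous \cite[Theorems 2.9 and 2.12]{Villani}. Also, if both marginals are translated and dilated by a factor $r$ and $\ep$ is replaced by $r^2\ep$, then $\Sc_\ep/\ep$ and $F_\ep:=(OT_\ep-OT_0)/\ep$ do not change.

We have $F_\ep=\Sc_\ep/\ep+\Ic(\ga_\ep)$. Using $\ga_\ep$ as a competitor for the parameter $\ep/t$ gives
\begin{equation}\label{eq:slope}
\frac{F_{\ep/t}-F_\ep}{t-1}\le\frac{\Sc_\ep}{\ep}\le F_\ep\qquad\text{for all }t>1.
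\end{equation}

Finally, we use the chain rule, the data processing inequality and Fano's inequality as in \cite{CoverThomas}. In particular, if $Z$ is discrete and $k,l$ are functions with discrete values, then
\begin{equation}\label{eq:info}
\Ic(X;Y)\le\HH(Z)+\Ic(X;Y\mid Z),\qquad \Ic\big(X;Y\mid k(X),l(Y)\big)\le\Ic(X;Y).
\end{equation}
If $W$ has values in $\mathbb Z^n$, adding a uniform variable on the unit cube and comparing with a Gaussian gives
\begin{equation}\label{eq:maxent}
\HH(W)\le\frac n2\ln\Big(2\pi e\Big(\frac{\EE\|W\|^2}{n}+\frac1{12}\Big)\Big).
\end{equation}

\section{Linear rate on the real line}\label{sec:line}

This section is under hypothesis \textbf{(H1)}. In quantile coordinates the optimal plan is the uniform measure on the diagonal of the unit square, and $\Sc_\ep/\ep$ compares the logarithm of the density of $\ga_\ep$ on this diagonal with its entropy. We estimate both terms through the mass that crosses each level. The resulting inequality resembles the bound $\ln\|\rho\|_\infty\le1+\int\rho\ln\rho$ for log-concave densities on the line \cite{BM}.

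\begin{proposition}\label{prop:TP2}
Let $k>0$ be a Borel probability density on $(0,1)^2$ with uniform marginals, such that
\begin{equation}\label{eq:TP2}
k(u,v')\,k(u',v)\le k(u,v)\,k(u',v')\qquad\text{whenever }u\le u',\ v\le v'.
\end{equation}
If $k\ln k$ and $t\mapsto\ln k(t,t)$ are integrable, then
\begin{equation}
\int_0^1\ln k(t,t)\,dt\le1+\iint k\ln k .
\end{equation}
\end{proposition}

\begin{proof}
Let $(U,V)$ have density $k$. Since $U$ and $V$ have the same law,
\[
q(t):=\PP(U<t<V)=\PP(V<t<U).
\]
The function $q$ is continuous on $(0,1)$ with values in $(0,1/2]$. By \eqref{eq:TP2} we have $k(u,v)k(t,t)\le k(u,t)k(t,v)$ both for $u<t<v$ and for $v<t<u$. Set $\alpha=\int_0^tk(u,t)\,du$ and $\beta=\int_t^1k(t,v)\,dv$. Integrating over these two regions gives, for almost every $t$,
\[
q(t)k(t,t)\le\alpha\beta\qquad\text{and}\qquad q(t)k(t,t)\le(1-\alpha)(1-\beta).
\]
The product of the right-hand sides is at most $1/16$, so
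\begin{equation}\label{eq:diag}
k(t,t)\le\frac1{4q(t)}.
\end{equation}

Now let $\xi(t)=\int_{1/2}^t dr/q(r)$. By Tonelli's theorem, $\EE|\xi(U)-\xi(V)|=\int_0^1 2q/q=2$. The function
\[
\tilde k(u,v)=\frac1{4q(v)}\,e^{-|\xi(u)-\xi(v)|/2}
\]
satisfies $\int_0^1\tilde k(u,v)\,dv\le\frac14\int_\R e^{-|z|/2}dz=1$, and the negative part of $\ln\tilde k$ is integrable against $k$. Jensen's inequality thus gives
\[
\iint k\ln k\ge\iint k\ln\tilde k=\int_0^1\ln\frac1{4q(t)}\,dt-1,
\]
and we conclude with \eqref{eq:diag}.
\end{proof}

\begin{theorem}\label{thm:line}
Under \textbf{(H1)} we have $\Sc_\ep\le\ep$ for all $\ep>0$. No smaller constant works for all the costs allowed by \textbf{(H1)}.
\end{theorem}

\begin{proof}
Let $Q_i$ be the quantile function of $\mu_i$. For a submodular cost the monotone coupling is optimal \cite{CSS}, that is $OT_0=\int_0^1c(Q_0(t),Q_1(t))\,dt$. Define $k$ by
\[
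\ep\ln k(u,v)=\varphi_\ep(Q_0(u))+\psi_\ep(Q_1(v))-c(Q_0(u),Q_1(v)).
\]
This density has uniform marginals, and it satisfies \eqref{eq:TP2} by submodularity. With $m=\int\varphi_\ep d\mu_0+\int\psi_\ep d\mu_1$ we have
\[
\ep\int_0^1\ln k(t,t)\,dt=m-OT_0,\qquad \ep\iint k\ln k=m-(c,\ga_\ep).
\]
Proposition \ref{prop:TP2} therefore reads $\Sc_\ep\le\ep$.

For the second claim take $c(x,y)=|x-y|$ and $\mu_0=\mu_1$ uniform on $[0,1]$. The Gibbs variational principle gives $F_\ep\ge-\ln\iint e^{-c/\ep}\ge\ln(1/(2\ep))$. Suppose that $\Sc_\ep\le\kappa\ep$ for all $\ep$ with $\kappa<1$, and pick $t>1$ such that $\kappa(t-1)<\ln t$. Iterating \eqref{eq:slope} gives $n\ln t-\ln2\le F_{t^{-n}}\le F_1+n\kappa(t-1)$, which fails for large $n$.
\end{proof}

The theorem covers the quadratic cost with finite second moments. It also covers every infinitesimally twisted cost on a compact interval, after adding a constant and possibly reflecting $y$, because $\partial^2_{xy}c$ has a constant sign.

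\section{Upper bound for the quadratic cost}\label{sec:upper}

We now assume \textbf{(H2)}, and begin with an outline of the argument. We cut the source space into cells inside which the optimal plan can be reshuffled at cost $O(\ep)$, and we do the same for the target space. Let $I$ and $J$ be the cells of $X$ and $Y$, where $(X,Y)\sim\ga_\ep$. The reshuffled plans show that $F_\ep\le\min(\HH(I),\HH(J))+C$. Since $\Ic(\ga_\ep)\ge\Ic(I;J)$, this yields
\begin{equation}\label{eq:outline}
2\,\Sc_\ep/\ep\le\HH(I\mid J)+\HH(J\mid I)+C.
\end{equation}
Say that two cells are adjacent if $E$ is small on their product. The right-hand side of \eqref{eq:outline} is essentially at most the logarithm of the number of paths of length two that start from a given cell. We have to show that this number is at most $\ep^{-(d-1)/2}$, up to logarithmic factors.

The cells may have very different shapes, so we do not count them directly. We turn the count into a volume (Section \ref{sec:paths}), and we bound this volume with an $L^2$ estimate for the caps of a convex set (Section \ref{sec:caps}). One dimension is gained because caps lie close to the boundary.

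\subsection{Caps of convex sets}\label{sec:caps}

\begin{definition}[Caps and layers]
Let $K\subset\R^d$ be nonempty, compact and convex. For $y\in\R^d$ and $\eta,r>0$ we set
\[
\Capp_K(y,\eta)=\{x\in K:\ h_K(y)-x\cdot y\le\eta\},\qquad K^{[r]}=\{x\in K:\ \dist(x,K^c)\le r\},
\]
and we define the operator $T_{K,\eta}u(y)=\int_{\Capp_K(y,\eta)}u(x)\,dx$.
\end{definition}

The function $h_K(y)-x\cdot y$ is the duality gap associated with the convex indicator of $K$. The quadratic detachment of \cite{CPT,MS} shows that the set where a duality gap is at most $\eta$ has local volume $O(\eta^{d/2})$. We need the corresponding bound on an operator norm. It is an instance of the integral maximum principle for the heat equation \cite{Davies,Grigoryan}, whose short proof we include.

\begin{lemma}\label{lem:L2}
The operator $T_{K,\eta}$ has norm at most $e(2\pi\eta)^{d/2}$ on $L^2(\R^d)$.
\end{lemma}

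\begin{proof}
Let $P_t$ be the convolution with the centered Gaussian of covariance $\eta t\,\mathrm{Id}$. Let $\phi$ be bounded and Lipschitz, and let $\phi_t(y)=\inf_x\{\phi(x)+\|x-y\|^2/(2t)\}$, with $\phi_0=\phi$. This function is bounded, Lipschitz in $(t,y)$, and solves $\partial_t\phi_t+\frac12\|\nabla\phi_t\|^2=0$ almost everywhere \cite[Section 3.3]{Evans}. For $v\in\Cc_c^\infty$ and $v_t=P_tv$, an integration by parts gives, for almost every $t$,
\[
\frac{d}{dt}\int e^{2\phi_t/\eta}v_t^2=-\eta\int e^{2\phi_t/\eta}\Big\|\nabla v_t+\frac{v_t}{\eta}\nabla\phi_t\Big\|^2\le0 .
\]
By density, $\|e^{\phi_1/\eta}P_1v\|_2\le\|e^{\phi/\eta}v\|_2$ for all $v\in L^2$.

Let $\chi$ be bounded, Lipschitz and equal to $-\|x\|^2/2$ on $K$. We apply the last inequality with $\phi=\min(n,\chi+n\dist(\cdot,K))$ and $v=u\,\one_Ke^{\|x\|^2/(2\eta)}$, where $u\ge0$. Its right-hand side is at most $\|u\|_2$. As $n\to\infty$, $\phi_1(y)$ increases to $\|y\|^2/2-h_K(y)$. Hence $e^{\phi_1/\eta}P_1v$ increases to
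\[
(2\pi\eta)^{-d/2}\int_Ku(x)\,e^{(x\cdot y-h_K(y))/\eta}\,dx\ \ge\ e^{-1}(2\pi\eta)^{-d/2}\,T_{K,\eta}u(y).
\]
The claim follows by monotone convergence.
\end{proof}

\begin{lemma}\label{lem:layer}
For $y\ne0$ we have $\Capp_K(y,\eta)\subset K^{[\eta/\|y\|]}$. Moreover $|K^{[r]}\cap(z+\rho B)|\le Cr\rho^{d-1}$ for all $z\in\R^d$ and $r,\rho>0$.
\end{lemma}

\begin{proof}
A point of the cap is within distance $\eta/\|y\|$ of a supporting hyperplane, which is the first claim. If $x\in K^{[r]}$, one of the $2d$ points $x\pm2\sqrt d\,re_k$ is outside $K$, since their convex hull contains $x+2rB$. For a fixed index and sign, the points $x\in K$ with this property meet each line parallel to $e_k$ in a set of length at most $2\sqrt d\,r$. Fubini's theorem gives the second claim.
\end{proof}

For the integral below, three applications of Lemma \ref{lem:L2} would give the bound $C\eta^{3d/2}$. The extra factor $\eta^{1/2}$ is what replaces $d$ by $d-1$ in the final result.

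\begin{proposition}\label{prop:caps}
Let $K,K'\subset B$ be nonempty, compact and convex, and let $0<\eta\le1/5$. Write $T=T_{K,\eta}$ and $T'=T_{K',\eta}$, and let $T^*$ be the adjoint of $T$. Then
\begin{equation}
\int_{2B}(TT^*\one_{2B})(y)\,(T'\one_B)(y)\,dy\le C\eta^{(3d+1)/2}\ln^2(1/\eta).
\end{equation}
\end{proposition}

\begin{proof}
Let $t$ and $\tau$ range over $2,1,\frac12,\dots$, down to the first term $t_*$ that is at most $\eta$. Set $D_t=\{t/2<\|y\|\le t\}$ for $t>t_*$, and $D_{t_*}=t_*B$. These $O(\ln(1/\eta))$ sets partition $2B$. For $y\in D_t$ we have $\Capp_K(y,\eta)\subset K^{[2\eta/t]}$, and likewise for $K'$. This follows from Lemma \ref{lem:layer} if $t>t_*$. If $t=t_*$, the layer is the whole set. By Lemmas \ref{lem:L2} and \ref{lem:layer},
\begin{equation}\label{eq:first}
\|T'\one_B\|_{L^2(D_t)}\le\|T'\one_{(K')^{[2\eta/t]}}\|_2\le C\eta^{d/2}(\eta/t)^{1/2}.
\end{equation}

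Let $n_\tau=T^*\one_{D_\tau}$, that is $n_\tau(x)=|\{y\in D_\tau:x\in\Capp_K(y,\eta)\}|$. This function vanishes outside $K^{[2\eta/\tau]}$, and $\|n_\tau\|_2\le C\eta^{d/2}\tau^{d/2}$ by Lemma \ref{lem:L2}. Fix $t$, set $\rho=\eta/t$, and let $\bar n_\tau(x)$ be the mean of $n_\tau$ over $x+\rho B$. By Lemma \ref{lem:layer}, the layer $K^{[2\eta/\tau]}$ fills a fraction at most $Ct/\tau$ of any such ball. The Cauchy--Schwarz inequality on each ball, followed by integration in $x$, gives
\[
\|\bar n_\tau\|_2\le C(t/\tau)^{1/2}\|n_\tau\|_2\le C\eta^{d/2}t^{1/2}\tau^{(d-1)/2}\le C\eta^{d/2}t^{1/2}.
\]
If $\|y\|\le t$, then $\Capp_K(y,\eta)+\rho B\subset\Capp_{K+\rho B}(y,3\eta)$, so that $Tn_\tau(y)\le T_{K+\rho B,3\eta}\,\bar n_\tau(y)$. Lemma \ref{lem:L2} for the set $K+\rho B$ yields
\begin{equation}\label{eq:second}
\|Tn_\tau\|_{L^2(D_t)}\le C\eta^dt^{1/2}.
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $\int_{D_t}(Tn_\tau)(T'\one_B)\le C\eta^{(3d+1)/2}$. It remains to sum over $t$ and $\tau$.
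\end{proof}

\subsection{Paths near the contact set}\label{sec:paths}

No measure appears in this subsection. Its results concern the following class of functions.

\begin{definition}[Tight gap]
A \emph{tight gap} is a function $E(x,y)=f(x)+g(y)-x\cdot y$ on $B\times B$, with $f,g$ convex and $1$-Lipschitz, such that $\min_BE(x,\cdot)=0$ and $\min_BE(\cdot,y)=0$ for all $x,y\in B$.
\end{definition}

A tight gap is nonnegative. It is convex and $2$-Lipschitz in each variable.

\begin{proposition}\label{prop:volume}
Let $E$ be a tight gap, $y_0\in B$ and $0<\Delta\le1/10$. The set
\[
\Wc(y_0,\Delta)=\big\{(y',x,y,x')\in B^4:\ E(x,y_0),\,E(x,y'),\,E(x,y),\,E(x',y)\le\Delta\big\}
\]
has volume at most $C\Delta^{(3d+1)/2}\ln^3(1/\Delta)$.
\end{proposition}

\begin{proof}
Let $\Phi=E(\cdot,y_0)$, which is convex with values in $[0,4]$. For $1\le k\le\lceil4/\Delta\rceil$, let $K_k=\{x\in B:\Phi(x)\le k\Delta\}$. These sets are nonempty, compact and convex. Write $y=y_0+\xi$, so that $\xi\in2B$. If $E(x,y)\le\Delta$, then the inequality $E(z,y)\ge0$ gives
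\begin{equation}\label{eq:subgrad}
\xi\cdot(z-x)\le\Phi(z)-\Phi(x)+\Delta\qquad\text{for all }z\in B.
\end{equation}
If in addition $(k-1)\Delta\le\Phi(x)\le k\Delta$, it follows that $x\in\Capp_{K_k}(\xi,2\Delta)$.

Let $\Xi_k$ be the compact set of those $\xi\in B-y_0$ for which there are $x,x'\in B$ with
\begin{equation}\label{eq:witness}
E(x,y_0+\xi)\le\Delta,\quad E(x',y_0+\xi)\le\Delta,\quad\Phi(x)\le\Delta,\quad\Phi(x')\ge(k-1)\Delta.
\end{equation}
Set $T_k=T_{K_k,2\Delta}$. We split $\Wc(y_0,\Delta)$ according to the interval $[(k-1)\Delta,k\Delta]$ that contains $\Phi(x')$. Integrating in $y'$, $x$ and $x'$ gives
\begin{equation}\label{eq:split}
|\Wc(y_0,\Delta)|\le\sum_k\int_{\Xi_k}G_k(\xi)\,d\xi,\qquad G_k=(T_1T_1^*\one_{2B})\,(T_k\one_B).
\end{equation}
We claim that
\begin{equation}\label{eq:thin}
\int_{\Xi_k}G_k\le\frac Ck\int_{2B}G_k .
\end{equation}
This is clear for $k\le3$. Let $k\ge4$, and suppose that $\xi$ and $t\xi$ belong to $\Xi_k$, with $t\ge1$. Take the point $x'$ given by \eqref{eq:witness} for $\xi$ and the point $x$ given by \eqref{eq:witness} for $t\xi$. Then $D:=\Phi(x')-\Phi(x)\ge(k-2)\Delta$, and two applications of \eqref{eq:subgrad} give
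\[
t\,\xi\cdot(x'-x)\le D+\Delta,\qquad \xi\cdot(x'-x)\ge D-\Delta>0 .
\]
Thus $\xi\ne0$ and $t\le\frac{k-1}{k-3}$. Consequently, if the ray directed by a unit vector $\theta$ meets $\Xi_k$, the corresponding radii lie in $[r_0,\frac{k-1}{k-3}r_0]$, where $r_0\in(0,2]$ is the smallest of them. The cap $\Capp_K(r\theta,2\Delta)$ shrinks as $r$ grows, so $G_k$ is nonincreasing along the ray. Therefore
\[
\int_{\{r\,:\,r\theta\in\Xi_k\}}G_k(r\theta)\,r^{d-1}dr\le\frac Ck\,G_k(r_0\theta)\,r_0^d\le\frac Ck\int_0^{r_0}G_k(r\theta)\,r^{d-1}dr,
\]
and \eqref{eq:thin} follows by integration in $\theta$. We conclude from \eqref{eq:split}, \eqref{eq:thin} and Proposition \ref{prop:caps}, since $\sum_k1/k\le C\ln(1/\Delta)$.
\end{proof}

We now construct the cells. The sets $M_x$ below are a form of Macbeath regions \cite{Macbeath}. The comparison of such regions with balls of a Hilbert-type metric, and their use in building nets, come from the approximation theory of convex bodies \cite{AM,VW}.

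\begin{proposition}\label{prop:cells}
Let $E$ be a tight gap and $0<\de\le\Delta\le1/150$. There are Borel partitions $(A_i)$ and $(A'_j)$ of $\frac12B$, each with at most $C\de^{-d}$ cells, and points $x_i\in A_i$, $y_j\in A'_j$, with the following properties.
\begin{enumerate}[(i)]
\item For $x\in A_i$ and any $y\in B$, the ratio $\frac{\de+E(x,y)}{\de+E(x_i,y)}$ lies in $[e^{-2},e^2]$. The symmetric statement holds for $y\in A'_j$ and any $x\in B$.
\item Call $(i,j)$ an \emph{edge} if $E(x_i,y_j)\le\Delta$. For every $j_0$, the number of pairs $(i,j)$ such that both $(i,j_0)$ and $(i,j)$ are edges is at most
\[
C\,\de^{-(d-1)/2}\,(\Delta/\de)^{(3d+1)/2}\ln^3(1/\de).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the pseudometric
\[
\varrho(x,x')=\max_{y\in B}\Big|\ln\frac{\de+E(x,y)}{\de+E(x',y)}\Big|\le\frac2\de\|x-x'\|
\]
on $B$. Let $(x_i)$ be a maximal family in $\frac12B$ with mutual $\varrho$-distances larger than $2$. It is $\de$-separated for the Euclidean norm, so it has at most $C\de^{-d}$ points. Assigning each point of $\frac12B$ to the first $x_i$ within $\varrho$-distance $2$ defines $(A_i)$. The same construction in the second variable defines $(y_j)$ and $(A'_j)$. This proves (i).

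For $x\in\frac12B$ set
\[
\Sigma_x=\{y\in B:E(x,y)\le\de\},\qquad M_x=\{z\in\R^d:\ |z\cdot(y-y')|\le\de/4\ \text{ for all }y,y'\in\Sigma_x\}.
\]
We claim that
\begin{equation}\label{eq:macbeath}
|M_x|\,|\Sigma_x|\ge\de^d/C,\qquad x+M_x\subset B,\qquad\varrho(x,x+z)\le1\quad\text{for }z\in M_x.
\end{equation}
Choose $y_x$ with $E(x,y_x)=0$. The convex set $\Sigma_x$ contains the ball $(1-\frac\de4)y_x+\frac\de4B$. Hence $M_x\subset\frac12B$, which is the second claim. By John's theorem there is a centered ellipsoid $\mathcal E$ with $|\mathcal E|\le|\Sigma_x|$ and $\Sigma_x-\Sigma_x\subset2d\,\mathcal E$. Then $M_x$ contains $\frac{\de}{8d}$ times the polar of $\mathcal E$, which gives the first claim.

Let $z\in M_x$ and $y\in B$. By convexity, $\Sigma_x$ contains $y_x+\frac{\de}{\de+E(x,y)}(y-y_x)$, so
\[
|z\cdot(y-y_x)|\le\tfrac14\big(\de+E(x,y)\big).
\]
We also have the identity
\[
E(x+z,y)=E(x,y)+E(x+z,y_x)-z\cdot(y-y_x).
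\]
Taking for $y$ a zero of $E(x+z,\cdot)$ shows that $0\le E(x+z,y_x)\le\de/4$. For a general $y$ we then get $|E(x+z,y)-E(x,y)|\le\frac12(\de+E(x,y))$. Thus $\varrho(x,x+z)\le\ln2$, and \eqref{eq:macbeath} is proved.

Define $\Sigma'_y$ and $M'_y$ symmetrically. To each pair $(i,j)$ counted in (ii) we attach the product set
\[
\Sigma_{x_i}\times(x_i+M_{x_i})\times(y_j+M'_{y_j})\times\Sigma'_{y_j}.
\]
By \eqref{eq:macbeath} and the separation of the two nets, these sets are pairwise disjoint and each has volume at least $\de^{2d}/C$. On each of them, the four values of $E$ that appear in the definition of $\Wc(y_{j_0},\cdot)$ are at most $e^2(\de+\Delta)\le15\Delta$. The number of pairs is therefore at most $C\de^{-2d}|\Wc(y_{j_0},15\Delta)|$, and Proposition \ref{prop:volume} gives (ii).
\end{proof}

\subsection{Rate of convergence}

We can now carry out the plan described at the beginning of the section. The competitor of Step 2 is a variant of the block approximation of \cite{CDPS} and of the quantization argument of \cite{ENquant}, with cells adapted to the duality gap.

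\begin{theorem}\label{thm:upper}
Let the cost be quadratic. There are $C,\ep_0>0$, depending only on $d$, such that for all $\mu_0,\mu_1$ with $m_2(\mu_i)\le1$ and all $0<\ep\le\ep_0$,
\begin{equation}
\Sc_\ep\le\frac{d-1}4\,\ep\ln(1/\ep)+C\ep\ln\ln(1/\ep).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: localization.} Let $L=\ln(1/\ep)$. We dilate both marginals by $1/(2L)$ and replace $\ep$ by $\de=\ep/(4L^2)$. Keeping the same names for the new marginals, we have $m_2(\mu_i)\le1$ and $\mu_i(\R^d\setminus\frac12B)\le L^{-2}$. Moreover $\ln(1/\de)=L+O(\ln L)$. We must show that $\Sc_\de/\de\le\frac{d-1}4L+C\ln L$.

Let $\hat E(x,y)=\hat f(x)+\hat f^*(y)-x\cdot y$ be a duality gap. On $B$ define
\[
f(x)=\sup_{y\in B}\{x\cdot y-\hat f^*(y)\},\qquad g(y)=\max_{x\in B}\{x\cdot y-f(x)\}.
\]
Since $\hat f^*$ is bounded below on $B$ and finite somewhere on $B$, these functions are finite, convex and $1$-Lipschitz. We have $f\le\hat f$ and $g\le\hat f^*$ on $B$, and the latter inequality implies $f(x)=\max_{y\in B}\{x\cdot y-g(y)\}$. So $E(x,y)=f(x)+g(y)-x\cdot y$ is a tight gap, and $E\le\hat E$ on $B\times B$.

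We apply Proposition \ref{prop:cells} with $\Delta=e^4(1+L^2)\de$, which is allowed when $\ep_0$ is small. Let $i(x)$ and $j(y)$ be the indices of the cells of $x$ and $y$. Points outside $\frac12B$ receive one additional index, which belongs to no edge. The logarithm of the number of indices is at most $CL$.

\emph{Step 2: a competitor.} Let $(X,Y)\sim\ga_0$. Let $N$ be the event that $X$ or $Y$ is outside $\frac12B$, and let $\beta=\PP(N)\le2L^{-2}$. Let $W\in\mathbb Z^{2d}$ be the integer part of $(X,Y)/\sqrt\de$. Define $Z=(0,i(X))$ outside $N$ and $Z=(1,W)$ on $N$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. The law $\ga$ of $(X,Y')$ is a coupling of $\mu_0$ and $\mu_1$, and
\[
(c,\ga)-OT_0=\tfrac12\,\EE\big[(X-X')\cdot(Y-Y')\big].
\]
On $N$ the scalar product is at most $d\de$. Outside $N$ we have $E(X,Y)=E(X',Y')=0$, so the scalar product equals $E(X,Y')+E(X',Y)$. This is at most $2e^4\de$ by Proposition \ref{prop:cells}(i), because $X$ and $X'$ are in the same cell.

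If $\beta>0$, then $\EE[\|W\|^2\mid N]\le C/(\beta\de)$. So \eqref{eq:info} and \eqref{eq:maxent} give
\[
\Ic(\ga)\le\HH(Z)\le\ln2+\HH(i(X))+\beta d\ln\frac{C}{\beta\de}\le\HH(i(X))+C,
\]
where the term containing $\beta$ is absent if $\beta=0$. The roles of the two variables can be exchanged, and therefore
\begin{equation}\label{eq:Fbound}
F_\de\le\min\big(\HH(i(X)),\HH(j(Y))\big)+C\le CL .
\end{equation}

\emph{Step 3: counting.} Let now $(X,Y)\sim\ga_\de$, and set $I=i(X)$, $J=j(Y)$. The entropies in \eqref{eq:Fbound} depend only on the marginals, so they equal $\HH(I)$ and $\HH(J)$. Let $J_0$ be a conditionally independent copy of $J$ given $I$. Since $F_\de\ge\Sc_\de/\de+\Ic(I;J)$, we obtain
\begin{equation}\label{eq:twostep}
2\,\Sc_\de/\de\le\HH(I\mid J)+\HH(J\mid I)+C=\HH(I,J\mid J_0)+C .
\end{equation}
By Proposition \ref{prop:cells}(i), $(I,J)$ is an edge as soon as $X,Y\in\frac12B$ and $\hat E(X,Y)\le L^2\de$. By \eqref{eq:gap} and \eqref{eq:Fbound}, $\EE\,\hat E(X,Y)=\Sc_\de\le CL\de$. Markov's inequality shows that $(I,J)$ is an edge with probability at least $1-C/L$. The pair $(I,J_0)$ has the same law. We condition on whether both pairs are edges. If they are, Proposition \ref{prop:cells}(ii) leaves at most $C\de^{-(d-1)/2}L^{3d+4}$ values for $(I,J)$ given $J_0$. Hence
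\[
\HH(I,J\mid J_0)\le\ln2+\ln\big(C\de^{-(d-1)/2}L^{3d+4}\big)+\frac CL\cdot CL\le\frac{d-1}2L+C\ln L .
\]
Together with \eqref{eq:twostep}, this proves the theorem.
\end{proof}

\section{Lower bound for the quadratic cost}\label{sec:lower}

From now on $d\ge2$. We build marginals for which two plans compete. In the optimal plan, half of the mass is matched point by point between two hypersurfaces. After regularization this costs about $\frac12\cdot\frac{d-1}2\,\ep\ln(1/\ep)$. In the second plan each hypersurface is coupled with an atom, so the mutual information is bounded. If its excess cost $s$ is slightly below the previous quantity, the entropic problem prefers the second plan, and the suboptimality is close to $s$.

\subsection{Two competing plans}

Let $U$ be the closed ball of radius $1/6$ centered at the origin of $\R^{d-1}$. We isolate the required structure for a general continuous cost, since it will serve again in Section \ref{sec:twisted}.

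\begin{definition}[Switch]\label{def:switch}
A \emph{switch of height} $s>0$ consists of points $p_\pm,q_\pm$ and continuous injections $a_\pm,b_\pm:U\to\R^d$ with the following properties. The four source pieces $\{p_\pm\}$, $a_\pm(U)$ are disjoint, and so are the four target pieces $\{q_\pm\}$, $b_\pm(U)$. On the product of their unions there is a function $E=c-\varphi\oplus\psi$, with $\varphi,\psi$ continuous, such that for all $u,v\in U$:
\begin{enumerate}[(i)]
\item $E(p_\pm,q_\mp)=0$ and $E(p_\pm,q_\pm)\ge0$;
\item $E(a_\pm(u),b_\pm(u))=0$, and both $E(a_\pm(u),b_\pm(v))$ and $E(a_\pm(u),b_\mp(v))$ are at least $\frac14\|u-v\|^2$;
\item $E(a_\pm(u),q_\pm)=E(p_\pm,b_\pm(v))=s$, and both $E(a_\pm(u),q_\mp)$ and $E(p_\pm,b_\mp(v))$ are at least $s+\frac12$.
\end{enumerate}
Given $\lambda\in\Pc(U)$, the marginals of the switch are
\[
\mu_0=\frac14\sum_\pm\big(\de_{p_\pm}+(a_\pm)_\#\lambda\big),\qquad\mu_1=\frac14\sum_\pm\big(\de_{q_\pm}+(b_\pm)_\#\lambda\big).
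\]
\end{definition}

\begin{lemma}\label{lem:switch}
Let $\lambda\in\Pc(U)$ and $\ep>0$. Assume that
\[
\Lambda:=-\ln\iint e^{-\|u-v\|^2/(4\ep)}\,d\lambda(u)\,d\lambda(v)\ge1,
\]
and set $s=\ep(\Lambda/2-\ln\Lambda)$. Then $0<s\le1/72$, and the marginals of any switch of height $s$ satisfy
\begin{equation}
\Sc_\ep\ge s-5\ep\qquad\text{and}\qquad F_{\ep'}\le s/\ep'+\ln4\quad\text{for all }\ep'>0.
\end{equation}
\end{lemma}

\begin{proof}
Since $U$ has diameter $1/3$, we have $\Lambda\le1/(36\ep)$, and the bounds on $s$ follow. The function $E$ is a duality gap, because it is nonnegative and vanishes on the coupling that sends $p_\pm$ to $q_\mp$ and $a_\pm(u)$ to $b_\pm(u)$. The coupling
\[
\bar\ga=\frac14\sum_\pm\big(\de_{p_\pm}\otimes(b_\pm)_\#\lambda+(a_\pm)_\#\lambda\otimes\de_{q_\pm}\big)
\]
has $\int E\,d\bar\ga=s$ and $\Ic(\bar\ga)=\ln4$. This is the bound on $F_{\ep'}$.

The product of the supports is divided into sixteen blocks. Let $\theta$ be the mass that $\ga_\ep$ gives to the four blocks of type $(a,b)$. By the marginal constraints, the four blocks of type $(p,q)$ also have mass $\theta$. Let $\theta'$ be the mass of the blocks of type $(a,q)$ or $(p,b)$ with opposite signs. Then $\vartheta=2\theta+\theta'$ is the mass outside the four blocks used by $\bar\ga$.

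By the chain rule, $\Ic(\ga_\ep)$ is the sum of two terms. The first is the mutual information between the piece of $X$ and the piece of $Y$. By Fano's inequality it is at least $\ln4-\vartheta\ln(3e/\vartheta)$. The second is the average over the blocks of the relative entropy of $\ga_\ep$ with respect to $\mu_0\otimes\mu_1$, both conditioned on the block. On a block of type $(a,b)$, this relative entropy plus the conditional mean of $E/\ep$ is at least $\Lambda$, by (ii) and the Gibbs variational principle. On the other blocks we bound the relative entropy by zero and use (i) and (iii). We obtain
\[
F_\ep\ge\theta\Lambda+(1-2\theta)\frac s\ep+\frac{\theta'}{2\ep}+\ln4-\vartheta\ln\frac{3e}\vartheta\ \ge\ \frac s\ep+\ln4+\vartheta\ln\frac{\Lambda\vartheta}{3e},
\]
where we used $\Lambda-2s/\ep=2\ln\Lambda$ and $1/(2\ep)\ge\ln\Lambda$. Since $F_\ep\le s/\ep+\ln4$, this forces $\vartheta\le3e/\Lambda$. Finally $\Sc_\ep\ge s(1-\vartheta)\ge s-\frac{3e}2\ep$.
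\end{proof}

For the quadratic cost, a switch can be made from pieces of hyperboloids.

\begin{lemma}\label{lem:hyperboloid}
For the quadratic cost and every $0<s\le1/18$, there is a switch of height $s$ contained in $\frac32B$.
\end{lemma}

\begin{proof}
Write $\R^d=\R\times\R^{d-1}$. Choose $w\in\R^{d-1}$ with $\|w\|^2=\frac12-s$, so that $\|w\|\ge\frac23$. With $\si(u)=\sqrt{1+\|u\|^2}$, set
\begin{equation}\label{eq:points}
p=(-1,w),\quad q=(1,w),\quad a(u)=(\si(u)-1,\,w+u),\quad b(v)=(1-\si(v),\,w+v),
\end{equation}
and $p_\pm=\pm p$, $q_\pm=\pm q$, $a_\pm=\pm a$, $b_\pm=\pm b$. Let $E(x,y)=f(x)+g(y)-x\cdot y$, where
\[
f(\pm p)=g(\pm q)=\tfrac14+\tfrac s2,\qquad f(\pm a(u))=a(u)\cdot q-\tfrac14+\tfrac s2,\qquad g(\pm b(v))=p\cdot b(v)-\tfrac14+\tfrac s2 .
\]
Then $E(-x,-y)=E(x,y)$ and $E(x,-y)=E(x,y)+2x\cdot y$. Using $p\cdot q=-\frac12-s$ we find
\[
E(p,-q)=0,\qquad E(p,q)=1+2s,\qquad E(a(u),q)=E(p,b(v))=s,
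\]
and
\begin{align*}
E(a(u),b(v))&=-(a(u)-p)\cdot(b(v)-q)-1=\si(u)\si(v)-u\cdot v-1\\
&=\tfrac12\big(\|u-v\|^2-(\si(u)-\si(v))^2\big).
\end{align*}
The last expression vanishes for $u=v$. It is at least $\frac14\|u-v\|^2$, because $\si$ is $\frac16$-Lipschitz on $U$.

It remains to treat opposite signs. Both $a(u)\cdot q$ and $p\cdot b(v)$ are at least $\|w\|(\|w\|-\frac16)\ge\frac13$. Since $0\le\si-1\le\frac1{72}$ on $U$, we also have $a(u)\cdot b(v)\ge\|w\|^2-\frac13\|w\|-\frac1{36}-\frac1{72^2}\ge\frac16$. Therefore
\begin{equation}\label{eq:slack}
E(a(u),-q)\ge s+\tfrac23,\qquad E(p,-b(v))\ge s+\tfrac23,\qquad E(a(u),-b(v))\ge\tfrac13 .
\end{equation}
As $\frac14\|u-v\|^2\le\frac1{36}$, all the conditions of Definition \ref{def:switch} hold.
\end{proof}

Let $\lambda$ be uniform on $U$. With a small parameter $\eta$ in the role of $\ep$, we have $\Lambda=\frac{d-1}2\ln(1/\eta)+O(1)$. Lemmas \ref{lem:switch} and \ref{lem:hyperboloid} provide a height $s_\eta$ and a pair of marginals $\nu^\eta=(\nu_0^\eta,\nu_1^\eta)$ on $\frac32B$ such that
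\begin{equation}\label{eq:height}
\frac{s_\eta}{\eta}=\frac{d-1}4\ln(1/\eta)-\ln\ln(1/\eta)+O(1)
\end{equation}
and
\begin{equation}\label{eq:model}
F_\eta(\nu^\eta)\ge\frac{\Sc_\eta(\nu^\eta)}{\eta}\ge\frac{s_\eta}\eta-5,\qquad F_{t\eta}(\nu^\eta)\le\frac{s_\eta}{t\eta}+\ln4\quad\text{for all }t>1.
\end{equation}

\begin{theorem}\label{thm:lower}
Let the cost be quadratic and $d\ge2$. For every small $\ep>0$ there are $\mu_0,\mu_1\in\Pc(B)$ such that
\begin{equation}
\Sc_\ep\ge\frac{d-1}4\,\ep\ln(1/\ep)-\ep\ln\ln(1/\ep)-C\ep .
\end{equation}
\end{theorem}

\begin{proof}
Dilate $\nu^{4\ep}$ by the factor $1/2$, and use \eqref{eq:height} and \eqref{eq:model}.
\end{proof}

\begin{remark}
If $\lambda$ is uniform on $n$ points, then $\Lambda\to\ln n$ as $\ep\to0$. Hence there are marginals with $2n+2$ atoms in the plane, and a value of $\ep$, for which $\Sc_\ep\ge(\frac12-o(1))\,\ep\ln n$ as $n\to\infty$. The bound $\Sc_\ep=O(\ep\ln n)$, which dictates the choice of $\ep$ in the complexity analysis of Sinkhorn's algorithm \cite{AWR}, is thus of the right order even for the quadratic cost in dimension two.
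\end{remark}

\subsection{Generic marginals}

To pass to fixed marginals we use \eqref{eq:slope}, because values are stable under perturbation. If $\mu=(\mu_0,\mu_1)$ and $\tilde\mu=(\tilde\mu_0,\tilde\mu_1)$ are supported in $2B$, then
\begin{equation}\label{eq:stable}
|F_\ep(\mu)-F_\ep(\tilde\mu)|\le\frac8\ep\big(W_1(\mu_0,\tilde\mu_0)+W_1(\mu_1,\tilde\mu_1)\big),
\end{equation}
where $W_1$ is the $1$-Wasserstein distance. This is the shadow argument of \cite{ENstab}. Given a coupling $(X,Y)$ of $\mu$, form a Markov chain $\tilde X-X-Y-\tilde Y$ whose outer pairs are optimal for $W_1$. The mutual information does not increase, and $c$ is $4$-Lipschitz in each variable. This controls the changes of both $OT_\ep$ and $OT_0$.

\begin{theorem}\label{thm:generic}
Let the cost be quadratic and $d\ge2$. For all pairs in a dense $G_\de$ subset of $\Pc(B)^2$, endowed with the weak topology,
\begin{equation}
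\limsup_{\ep\to0}\frac{\Sc_\ep}{\ep\ln(1/\ep)}=\frac{d-1}4 .
\end{equation}
\end{theorem}

\begin{proof}
For an integer $m\ge2$, let $\mathcal O_m$ be the set of pairs for which there are $\ep<1/m$ and $t>1$ with
\[
\frac{F_{\ep/t}-F_\ep}{t-1}>\Big(\frac{d-1}4-\frac1m\Big)\ln(1/\ep).
\]
It is open by \eqref{eq:stable}. Every pair in $\bigcap_m\mathcal O_m$ has the stated property, by \eqref{eq:slope} and Theorem \ref{thm:upper}. In view of Baire's theorem, it suffices to show that $\mathcal O_m$ is dense.

Any pair can be approximated by uniform measures on points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in the interior of $B$, with distinct $x_k$. Number the points so that $x_k\mapsto y_k$ is optimal. By duality there are numbers $f_k,g_l$ such that $e_{kl}=f_k+g_l-x_k\cdot y_l$ is nonnegative and $e_{kk}=0$. For a small $\tau>0$, replace $y_k$ by $y_k+\tau x_k$ and add $\frac\tau2\|x_k\|^2$ to $f_k$ and $g_k$. This adds $\frac\tau2\|x_k-x_l\|^2$ to $e_{kl}$. So we may assume that $e_{kl}>0$ for $k\neq l$, and then the $y_k$ are distinct too.

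Let $\mu=(\mu_0,\mu_1)$ be obtained by replacing each atom with a translate of $\nu_0^\eta$ or $\nu_1^\eta$ dilated by $r$. For small $r$, independently of $\eta$, these copies are disjoint and contained in $B$, and $\mu$ is as close as we wish to the discrete pair. Let $E^\eta$ be the duality gap of $\nu^\eta$, and set
\[
E(x_k+rx,\,y_l+ry)=e_{kl}+r\,x\cdot(y_k-y_l)+r\,y\cdot(x_l-x_k)+r^2E^\eta(x,y).
\]
Expanding the scalar product of the two arguments shows that $E$ has the form $c-\varphi\oplus\psi$. It equals $r^2E^\eta(x,y)$ if $k=l$. For small $r$, independently of $\eta$, it is at least $r^2E^\eta(x,y)$ if $k\ne l$. Hence it is a duality gap for $\mu$.

Forgetting $k$ and $l$ turns a coupling of $\mu$ into a coupling of $\nu^\eta$ with no larger mutual information. Conversely, a coupling of $\nu^\eta$ can be repeated on the $n$ diagonal blocks, which adds $\ln n$ to its mutual information. Thus, for all $\zeta>0$,
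\[
F_\zeta(\nu^\eta)\le F_{r^2\zeta}(\mu)\le F_\zeta(\nu^\eta)+\ln n .
\]
With $\ep=tr^2\eta$, we deduce from \eqref{eq:model} that
\[
\frac{F_{\ep/t}(\mu)-F_\ep(\mu)}{t-1}\ge\frac{s_\eta}{t\eta}-\frac{5+\ln(4n)}{t-1}.
\]
For fixed $n,r,t$, the right-hand side is equivalent to $\frac{d-1}{4t}\ln(1/\ep)$ as $\eta\to0$. Taking $t$ close to $1$ and then $\eta$ small gives $\mu\in\mathcal O_m$.
\end{proof}

\subsection{Optimality of the finite entropy assumption}

By \cite{MS}, densities on $B$ with $\int\mu_i\ln\mu_i<\infty$ satisfy $\Sc_\ep=O(\ep)$. The logarithm in this assumption cannot be replaced by a function of lower order.

\begin{theorem}\label{thm:LlogL}
Let the cost be quadratic and $d\ge2$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)=o(\ln t)$ as $t\to\infty$. There are probability densities $\mu_0,\mu_1$ on $B$ such that
\begin{equation}
\int\mu_i\,\omega(\mu_i)\,dx<\infty\quad(i=0,1)\qquad\text{and}\qquad\limsup_{\ep\to0}\frac{\Sc_\ep}{\ep}=\infty .
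\end{equation}
\end{theorem}

\begin{proof}
For $k\ge1$ let $r_k=2^{-k}/40$ and $B_k=2^{-k}e_1+2r_kB\subset B$. The distance between two of these balls exceeds both their diameters.

\emph{Step 1: the balls decouple.} Let $\mu_i=\sum_km_k\mu_i^k$, where $\mu_i^k\in\Pc(B_k)$ and $m=(m_k)$ is a positive probability vector of finite Shannon entropy $\HH(m)$. Write $\mu^k=(\mu_0^k,\mu_1^k)$. We claim that
\begin{equation}\label{eq:decouple}
-\ln2\le F_\ep(\mu)-\sum_km_kF_\ep(\mu^k)\le\HH(m).
\end{equation}
Let $\ga$ be a coupling of $\mu$. Its restriction to $B_k\times B_k$ can be written $(m_k-t_k)\ga^k$, with $\ga^k$ a probability. The remaining parts of $m_k\mu_0^k$ and $m_k\mu_1^k$ both have mass $t_k$. Coupling them independently and adding $(m_k-t_k)\ga^k$ gives a measure $m_k\tilde\ga^k$, where $\tilde\ga^k$ is a coupling of $\mu^k$. By the separation of the balls, $\sum_km_k(c,\tilde\ga^k)\le(c,\ga)$. In particular $OT_0(\mu)=\sum_km_kOT_0(\mu^k)$. The two inequalities in \eqref{eq:info} give
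\[
\sum_km_k\Ic(\tilde\ga^k)\le\ln2+\sum_k(m_k-t_k)\,\Ic(\ga^k)\le\ln2+\Ic(\ga),
\]
where each mutual information is taken with respect to the marginals of the measure concerned. Choosing $\ga=\ga_\ep$ proves the lower bound in \eqref{eq:decouple}. For the upper bound, use the mixture of the entropic plans of the pairs $\mu^k$ as a competitor.

\emph{Step 2: choice of the components.} Let $\eta_k>0$ be small and $L_k=\ln(1/\eta_k)$. Let $\mu_i^k$ be the image under $x\mapsto2^{-k}e_1+r_kx$ of the convolution of $\nu_i^{\eta_k}$ with the uniform law on $\eta_kB$. It is supported in $B_k$, and its density is at most $D_k=(r_k\eta_k)^{-d}/|B|$. Set $\ep_k=2r_k^2\eta_k$. By \eqref{eq:model} and \eqref{eq:stable},
\[
F_{\ep_k/2}(\mu^k)-F_{\ep_k}(\mu^k)\ge\frac{s_{\eta_k}}{2\eta_k}-C .
\]
We choose $\eta_k$ so small that the right-hand side is at least $L_k/10$, that $L_k\ge4^k$, and that $\omega(D_k)\le4^{-k}L_k$. This is possible by \eqref{eq:height} and because $\ln D_k\sim dL_k$ as $\eta_k\to0$. Set $m_k=2^k/L_k\le2^{-k}$ for $k\ge2$, and let $m_1$ be the remaining mass. Then $\HH(m)<\infty$ and
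\[
\int\mu_i\,\omega(\mu_i)\,dx\le\sum_km_k\,\omega(D_k)\le\omega(D_1)+\sum_{k\ge2}2^{-k}<\infty .
\]
For every $l$, the quantity $F_\ep(\mu^l)$ is nonincreasing in $\ep$. So \eqref{eq:slope} and \eqref{eq:decouple} give, for $k\ge2$,
\[
\frac{\Sc_{\ep_k}}{\ep_k}\ge F_{\ep_k/2}(\mu)-F_{\ep_k}(\mu)\ge\frac{m_kL_k}{10}-\HH(m)-\ln2=\frac{2^k}{10}-\HH(m)-\ln2 ,
\]
which tends to infinity.
\end{proof}

\section{Rates for infinitesimally twisted costs}\label{sec:twisted}

We finally assume \textbf{(H3)}, still with $d\ge2$. The exact equalities in Definition \ref{def:switch} might suggest that the construction is special to the quadratic cost. In fact the hypersurfaces $b_\pm$ can be adjusted to any cost that is $\Cc^2$-close to a bilinear one, and every infinitesimally twisted cost is of this kind at small scales.

\begin{lemma}\label{lem:perturb}
If $c$ is close enough to $-x\cdot y$ in $\Cc^2(2B\times2B)$, then for every $0<s\le1/72$ it has a switch of height $s$ contained in $2B$.
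\end{lemma}

\begin{proof}
Let $w$ vary on a fixed ray of $\R^{d-1}$, with $\big|\|w\|^2-\frac12\big|\le\frac1{18}$. We keep $p_\pm$, $q_\pm$ and $a_\pm$ from \eqref{eq:points}. All the approximations below are uniform in $w$ and in $u,v\in U$. Define
\[
G_\pm(u,y)=c(a_\pm(u),y)-c(a_\pm(u),q_\pm)-c(p_\pm,y)+c(p_\pm,q_\pm).
\]
For the cost $-x\cdot y$ we have $G_\pm(u,y)=\mp(\si(u),u)\cdot(y-q_\pm)$. In that case the map $y\mapsto(G_\pm,\nabla_uG_\pm)(u,y)$ is affine, its determinant has modulus $1/\si(u)$, and it takes the value $(1,0)$ at $y=\pm b(u)$. For the cost $c$ this map is a $\Cc^1$-small perturbation of the affine one. The contraction principle gives continuous maps $b_\pm$, uniformly close to $\pm b$, with
\[
G_\pm(u,b_\pm(u))=1,\qquad\nabla_uG_\pm(u,b_\pm(u))=0 .
\]
The Hessian $\nabla_u^2G_\pm(u,b_\pm(v))$ is close to $\si(v)\nabla^2\si(u)\ge\frac9{10}\mathrm{Id}$, so it is at least $\frac12\mathrm{Id}$. Since $U$ is convex,
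\begin{equation}\label{eq:G}
G_\pm(u,b_\pm(v))\ge1+\tfrac14\|u-v\|^2 .
\end{equation}
In particular $b_+$ and $b_-$ are injective. The four target pieces remain disjoint.

Define $s(w)$ by
\[
2+4s(w)=c(p_+,q_+)+c(p_-,q_-)-c(p_+,q_-)-c(p_-,q_+).
\]
This function is continuous and close to $\frac12-\|w\|^2$, so we can choose $w$ with $s(w)=s$. By the definition of $s(w)$, there is a unique function $E=c-\varphi\oplus\psi$ on the product of the pieces such that
\[
E(p_\pm,q_\mp)=0,\qquad E(p_\pm,q_\pm)=1+2s,\qquad E(a_\pm(u),q_\pm)=E(p_\pm,b_\pm(v))=s .
\]
It satisfies $E(a_\pm(u),b_\pm(v))=G_\pm(u,b_\pm(v))-1$, so \eqref{eq:G} gives the conditions of Definition \ref{def:switch} for equal signs. Each value of $E$ is a fixed affine combination of finitely many values of $c$. Hence $E$ is close to the function computed in Lemma \ref{lem:hyperboloid} for the same $w$. The inequalities \eqref{eq:slack} used only $\|w\|\ge\frac23$, and they leave a fixed margin. They therefore give the conditions for opposite signs.
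\end{proof}

\begin{theorem}\label{thm:twisted}
Assume \textbf{(H3)} and $d\ge2$. There is a constant $C$, depending on $c$ and $\Xc$, such that for small $\ep$,
\begin{equation}
\frac{d-1}4\,\ep\ln(1/\ep)-\ep\ln\ln(1/\ep)-C\ep\ \le\sup_{\mu_0,\mu_1\in\Pc(\Xc)}\Sc_\ep\ \le\ d\,\ep\ln(1/\ep)+C\ep .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is the usual block estimate \cite{Genevay,CPT}. Take $(X,Y)\sim\ga_0$ and make $X$ and $Y$ conditionally independent given the cube of side $\ep$ that contains $X$. Since $c$ is Lipschitz on $\Xc^2$, the cost increases by at most $C\ep$. By \eqref{eq:info}, the mutual information is at most $d\ln(1/\ep)+C$.

For the lower bound, let $z$ be an interior point of $\Xc$, let $A=-(\nabla^2_{xy}c(z,z))^{-1}$, and set
\[
c_r(x,y)=r^{-2}\big[c(z+rx,z+rAy)-c(z+rx,z)-c(z,z+rAy)+c(z,z)\big].
\]
As $r\to0$, $c_r$ converges to $-x\cdot y$ in $\Cc^2(2B\times2B)$. Fix $r$ so small that Lemma \ref{lem:perturb} applies to $c_r$ and that both affine images of $2B$ lie in $\Xc$. Lemma \ref{lem:switch}, with $\lambda$ uniform and the parameter $\eta=\ep/r^2$, gives marginals whose suboptimality for $c_r$ is at least $s_\eta-5\eta$. Terms of the cost that depend on a single variable affect neither the entropic plan nor its suboptimality. The affine images of these marginals thus satisfy $\Sc_\ep\ge r^2(s_\eta-5\eta)$ for the cost $c$, and we conclude with \eqref{eq:height}.
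\end{proof}

For a general twisted cost we obtain the order of the worst case but not its constant. The proof of Theorem \ref{thm:upper} uses the convexity of the sublevel sets of $E$ in each variable, both to construct the cells and to count the paths. This convexity is lost for general costs, and we do not know whether the constant $\frac{d-1}4$ can then be exceeded.

\begin{thebibliography}{99}

\bibitem{AM} A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. In \emph{16th Scandinavian Symposium and Workshops on Algorithm Theory}, 2018.

\bibitem{ANS} J. M. Altschuler, J. Niles-Weed and A. J. Stromme. Asymptotics for semidiscrete entropic optimal transport. \emph{SIAM J. Math. Anal.} 54 (2022).

\bibitem{AWR} J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{Advances in Neural Information Processing Systems} 30, 2017.

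\bibitem{BM} S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{CSS} S. Cambanis, G. Simons and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 36 (1976).

\bibitem{CGN} C. Cardoso-Perell\'o, A. Gonz\'alez-Sanz and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49 (2017).

\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62 (2023).

\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{Advances in Neural Information Processing Systems} 33, 2020.

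\bibitem{CSM} R. Cominetti and J. San Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming} 67 (1994).

\bibitem{CT} G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280 (2021).

\bibitem{CoverThomas} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Second edition, Wiley, 2006.

\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. In \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{Davies} E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.} 58 (1992).

\bibitem{ENstab} S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.} 54 (2022).

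\bibitem{ENquant} S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49 (2024).

\bibitem{EMR} M. Erbar, J. Maas and D. R. M. Renger. From large deviations to Wasserstein gradient flows in multiple dimensions. \emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}. Second edition, American Mathematical Society, 2010.

\bibitem{Genevay} A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyr\'e. Sample complexity of Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{Grigoryan} A. Grigor'yan. Integral maximum principle and its applications. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 124 (1994).

\bibitem{Macbeath} A. M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56 (1952).

\bibitem{MS} H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.

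\bibitem{NPPT} L. Nenna, B. Pass, P. Pegon and L. Tocquec. First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.

\bibitem{Nutz} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

\bibitem{NZ} M. Nutz and C. Zhong. Entropic regularization of Monge's problem. arXiv:2604.21578, 2026.

\bibitem{Pal} S. Pal. On the difference between entropic cost and the optimal transport cost. \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{PPT} G. Peyr\'e, C. Poon and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.

\bibitem{VW} C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54 (2021).

\bibitem{Villani} C. Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

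\bibitem{Weed} J. Weed. An explicit analysis of the entropic penalty in linear programming. In \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}
\end{document}
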